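\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\PRP}{\textsf{PRP}}
\newcommand{\COVER}{\textsf{COVER}}
\newcommand{\prot}{\mathcal{P}}
\newcommand{\rdim}{\mathsf{dim}}
\newcommand{\vr}{\mathsf{v}}
\newcommand{\rg}{\mathsf{rg}}
\newcommand{\Read}{\mathsf{read}}
\newcommand{\Write}{\mathsf{write}}
\newcommand{\Inc}{\mathsf{Inc}}

\title{A Short Proof that Round-Based Presence Reachability\\
with Unary Constants is \PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a round-based register protocol, any number of identical finite-state
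processes advance asynchronously through rounds, each of which has its own
shared registers. The presence reachability problem asks for a reachable
configuration that satisfies a constraint on populated states and register
values, with non-nested quantification over rounds. Waldburger showed that it
is \PSPACE-complete when the numerical parameters of the protocol and the
constants of the constraint are written in unary. We give a short,
self-contained proof of this theorem under the same hypotheses. We characterize
reachability by three conditions on a word of moves. The conditions survive a
simple pruning, and a word that satisfies them can be built by inserting
letters one round at a time.
\end{abstract}

\section{Introduction}

\textbf{Parameterized verification.}
A distributed algorithm should be correct however many processes run it. Some
shared-memory algorithms, such as the consensus algorithm of
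Aspnes~\cite{Aspnes}, also use new registers in every round, so that their
memory is unbounded too. Bertrand, Markey, Sankur and Waldburger~\cite{BMSW}
modeled them as \emph{round-based register protocols} and studied whether a
given state can be covered. Waldburger~\cite{W} then treated the \emph{presence
reachability problem} (\PRP), in which one may also require states to be empty,
test registers, and quantify over rounds without nesting. The main theorem
of~\cite{W} is that this problem, with numbers in unary, is \PSPACE-complete.
The obstacle to the upper bound is that exponentially many rounds may have to
be active at once~\cite[Proposition~13]{BMSW}. Both papers therefore explore an
execution in the order of its rounds rather than in the order of time.

\medskip\noindent
\textbf{Contributions.}
We give a simpler proof of Waldburger's theorem. It also goes round by round,
but it never handles partial executions. Its only object is a \emph{witness}:
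a word of moves in which locations are entered before they are left, locations
that must end up empty are left after they are entered, and reads return the
latest value written. The upper bound rests on three short lemmas.
\begin{enumerate}
\item Witnesses characterize reachability. To get an execution, send one
process along each path through the word.
\item A witness remains one if we keep only the first and last occurrence of
each move, and the writes that the kept reads rely on.
\item Pruned witnesses can be generated in polynomial space by inserting and
erasing letters. We index a read by the round of its \emph{register}, not of
its process, which makes the procedure identical in all rounds after round~$0$.
\end{enumerate}
The constraint plays no part in these lemmas. It is evaluated
deterministically on the output of the generator. The appendix adds a direct
proof of the lower bound, so the only theorem we quote is Savitch's.

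\medskip\noindent
\textbf{Related work.}
The proof in~\cite{W} defines an abstract semantics, justifies it by a copycat
lemma, and rewrites abstract executions into a normal form. It then defines a
further semantics on windows of rounds, whose runs are called footprints, and
shows by two inductions that overlapping footprints can be glued into an
execution. Its algorithm guesses footprints while maintaining three sets of
pending formulas. We need neither auxiliary semantics, no gluing lemma and no
pending formulas. We do owe two ideas to that line of work: the round-by-round
strategy~\cite{BMSW,W}, and bounding the number of steps in a round by charging
writes to reads~\cite{W}. We know of no other proof of the upper bound, though
we have not been able to consult Waldburger's doctoral thesis.

The other ingredients also have precedents. That a read or a write can be
repeated harmlessly is the usual copycat observation~\cite{EGM,BMRSS}. Esparza,
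Raskin and Weil-Kennedy~\cite{ERW} decompose runs of immediate observation nets
into trajectories, and prune them using the earliest and latest visit to each
place. A pair of forward and backward conditions appears in Fraca and Haddad's
characterization of reachability in continuous Petri nets~\cite{FH}. The word
stored by our algorithm is an analogue of a crossing sequence~\cite{Hennie}.
The lower bound is due to~\cite{BMSW}. Our proof of it uses the familiar
encoding with one process per tape cell (see, e.g.,~\cite{BMRSS}) and spends
one round per step, as the binary counter of~\cite{BMSW} does.

\section{Round-based Register Protocols}

\subsection{Definitions}

We use the model of~\cite{W}.

\begin{definition}[Round-based register protocols]
A \emph{protocol} $\prot=\langle Q,Q_0,\rdim,D,d_0,\vr,\Delta\rangle$ has a
finite set $Q$ of states, initial states $Q_0\subseteq Q$, a number $\rdim$ of
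registers per round, a finite alphabet $D$ with initial symbol $d_0$, a
visibility range $\vr$, and a set $\Delta$ of transitions $(q,a,q')$ with
$q,q'\in Q$. The action $a$ is $\Inc$, or $\Write_\alpha(d)$ with
$d\in D\setminus\{d_0\}$, or $\Read^{-i}_\alpha(d)$ with $d\in D$ and
$0\le i\le\vr$; here $1\le\alpha\le\rdim$. The size of $\prot$ is
$|Q|+|D|+|\Delta|+\vr+\rdim$, so $\vr$ and $\rdim$ count in unary.
\end{definition}

Round $k\in\mathbb{N}$ has the \emph{locations} $(q,k)$, for $q\in Q$, and the
\emph{registers} $\rg_k[1],\dots,\rg_k[\rdim]$. The locations in
$Q_0\times\{0\}$ are \emph{initial}. A \emph{configuration} places a finite,
nonzero number of processes on locations and gives each register a value
in~$D$. It is \emph{initial} if all processes are on initial locations and all
registers hold~$d_0$. A location is \emph{populated} if it carries a process.

A process at round $k$ can write to a register of round $k$, advance to round
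$k+1$, or use $\Read^{-i}$ to read a register of round $k-i$, provided that
$k\ge i$. We index each such event by the lowest round that it involves. Thus
a \emph{move} is a pair $((q,a,q'),b)\in\Delta\times\mathbb{N}$, where $b$ is
called its \emph{base}, with the following meaning.
\[
\begin{array}{l|cccc}
\text{action } a & \text{source} & \text{destination} & \text{register}
  & \text{span}\\ \hline
\Write_\alpha(d)     & (q,b)   & (q',b)   & \rg_b[\alpha] & [b,b]\\
\Read^{-i}_\alpha(d) & (q,b+i) & (q',b+i) & \rg_b[\alpha] & [b,b+i]\\
\Inc                 & (q,b)   & (q',b+1) & \text{none}   & [b,b+1]
\end{array}
\]
Performing a move transfers one process from the source to the destination.
We say that the move \emph{leaves} the former and \emph{enters} the latter,
even when the two coincide. A write sets its register to~$d$, and a read is
allowed only if its register holds~$d$. The \emph{span} is the least interval
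that contains the rounds of the source, the destination and the register. A
configuration is \emph{reachable} if an \emph{execution}, that is, a finite
sequence of moves performed in turn, leads to it from an initial configuration.

\subsection{Presence Reachability Problem}

A \emph{term} is $m$ or $k+m$, where $m\in\mathbb{N}$ is a constant written in
unary and $k$ is a variable ranging over rounds. A \emph{proposition} is a
Boolean combination of atoms ``$(q,t)$ populated'' and ``$\rg_t[\alpha]$
contains $d$'', where $t$ is a term. A \emph{presence constraint} is a Boolean
combination of variable-free propositions and of formulas $\exists k\,\phi$ and
$\forall k\,\phi$, where $\phi$ is a proposition.

\medskip
\noindent\fbox{\begin{minipage}{.97\linewidth}
\textsc{Round-based} \PRP\\
\textbf{Input}: A protocol $\prot$ and a presence constraint $\psi$\\
\textbf{Question}: Is $\psi$ true in some reachable configuration of $\prot$?
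\end{minipage}}
\medskip

The special case in which $\psi$ is ``$\exists k\ (q_f,k)$ populated'', for a
given state $q_f$, is called \COVER. It already gives the lower bound, which we
reprove in Appendix~\ref{app:hard}.

\begin{proposition}[{\cite[Theorem~23]{BMSW}}]\label{prop:hard}
\COVER{} is \PSPACE-hard, even for protocols with $\vr=0$ and $\rdim=1$ in
which no transition reads $d_0$.
\end{proposition}

\begin{theorem}[\cite{W}]\label{thm:main}
Round-based \PRP, with $\vr$, $\rdim$ and the constants of $\psi$ in unary, is
\PSPACE-complete.
\end{theorem}

\section{A Polynomial-Space Algorithm for Round-Based \PRP}

A \emph{slice} is an element of $2^Q\times D^{\rdim}$, and the \emph{blank}
slice is $(\emptyset,(d_0,\dots,d_0))$. A \emph{snapshot} is a sequence
$\sigma=\sigma_0\sigma_1\cdots$ of slices, all but finitely many of them blank.
In the snapshot of a configuration, $\sigma_k$ lists the states populated at
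round $k$ and the values of the registers of round $k$. The truth of a presence
constraint depends only on the snapshot, so our task is to generate the
snapshots of reachable configurations.

\subsection{Witnesses}

We consider finite words of moves, and call an occurrence of a move a
\emph{letter}. The \emph{value} of a register after a word is the symbol that
the word writes to it last, or $d_0$ if the word never writes to it. Below,
``earlier'' and ``later'' are strict.

\begin{definition}[Witness]
A word $w$ \emph{agrees} with a slice $(S,\vec d\,)$ \emph{at round $k$} if the
following hold for every location $\ell=(q,k)$ and every register
$r=\rg_k[\alpha]$ of that round.
\begin{itemize}
\item[(W1)] If $\ell$ is not initial, then every letter leaving $\ell$ has an
earlier letter entering $\ell$; if in addition $q\in S$, then some letter
enters $\ell$.
\item[(W2)] If $q\notin S$, then every letter entering $\ell$ has a later
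letter leaving $\ell$.
\item[(W3)] Every read of $r$ reads the value of $r$ after the prefix that
precedes it, and the value of $r$ after $w$ is $\vec d(\alpha)$.
\end{itemize}
The word $w$ is a \emph{witness} for a snapshot $\sigma$ if it agrees with
$\sigma_k$ at round $k$ for every $k$.
\end{definition}

\begin{example}
Let $Q_0=\{q_0\}$ and $\rdim=\vr=1$. Give base $0$ to each transition in
\[
(q_0,\Inc,A)\quad (A,\Read^{-1}_1(d_0),B)\quad
(q_0,\Write_1(d),C)\quad (A,\Read^{-1}_1(d),E).
\]
This word is a witness for the snapshot that populates $(C,0)$, $(B,1)$ and
$(E,1)$, with $d$ in $\rg_0[1]$ and $d_0$ elsewhere. It is not an execution,
since it enters $(A,1)$ once and leaves it twice. It becomes one when its first
letter is doubled.
\end{example}

\begin{lemma}[Characterization]\label{lem:char}
Let $\sigma$ be a snapshot that populates at least one location. Then $\sigma$
is the snapshot of a reachable configuration if and only if it has a witness.
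\end{lemma}

\begin{proof}
An execution is a witness for the snapshot that it reaches. Indeed, a process
on a non-initial location must have entered it, a process that enters a
location which is empty at the end must leave it, and (W3) restates how
registers behave.

Conversely, let $\theta_1\cdots\theta_m$ be a witness for $\sigma$, and let $L$
be the set of locations that $\sigma$ populates. A \emph{route} is a path
\[
\ell_0\xrightarrow{\;t_1\;}\ell_1\xrightarrow{\;t_2\;}\cdots
\xrightarrow{\;t_p\;}\ell_p
\qquad (p\ge 0,\quad 1\le t_1<\dots<t_p\le m)
\]
such that $\ell_0$ is initial, $\ell_p\in L$, and $\theta_{t_j}$ leaves
$\ell_{j-1}$ and enters $\ell_j$. There are finitely many routes. Every
position $t$ lies on one: start from $\theta_t$, extend backwards by (W1) until
an initial location is met, and forwards by (W2) until a location of $L$ is
met. Both extensions stop because the word is finite. Likewise, by (W1), every
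location of $L$ is the end of a route.

Put one process at the start of each route. For $t=1,\dots,m$ in turn, let the
processes whose routes contain $t$ perform $\theta_t$, one after the other.
Each of them is at the source of $\theta_t$, since it has followed its route so
far. There is at least one of them, and repeating a move immediately changes
no register. By induction on $t$, the registers therefore hold their values
after $\theta_1\cdots\theta_t$ at the end of stage $t$, and all reads are
allowed by (W3). In the end the populated locations are exactly those of $L$,
and by (W3) the registers are as in $\sigma$.
\end{proof}

\begin{lemma}[Pruning]\label{lem:prune}
A snapshot that has a witness has one with at most $4|\Delta|$ letters of each
base.
\end{lemma}

\begin{proof}
In a witness, mark the first and the last occurrence of each move. Then, for
each marked read, mark the latest earlier write to the same register, if there
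is one. Erase all unmarked letters. There are $|\Delta|$ moves of each base,
and a read has the same base as the writes to its register. So at most
$2|\Delta|+2|\Delta|$ letters of each base remain.

Condition (W1) still holds because first occurrences are kept, and (W2) because
last occurrences are kept. As for (W3), each remaining read has the same latest
earlier write to its register as before, or still has none. The final write to
a register is also kept, as the last occurrence of its move.
\end{proof}

\subsection{Generating Snapshots Round by Round}

Let $w[k]$ be the subword of $w$ formed by the letters whose span contains~$k$.
The conditions at round $k$ mention no other letters. Hence, for every
slice~$s$,
\begin{equation}\label{eq:local}
w \text{ agrees with } s \text{ at round } k
\quad\Longleftrightarrow\quad
w[k] \text{ agrees with } s \text{ at round } k .
\end{equation}
The following non-deterministic algorithm guesses $w[0],w[1],\dots$ in turn.

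\medskip
\noindent\fbox{\begin{minipage}{.97\linewidth}
\textbf{Algorithm 1.} Start with the empty word $u$. For $k=0,1,2,\dots$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Insert at most $4|\Delta|$ letters of base $k$ anywhere in $u$.
\item Guess a slice $s$. If $u$ agrees with $s$ at round $k$, output $s$;
otherwise reject.
\item Erase from $u$ the letters whose span ends at $k$.
\item If $u$ is empty, choose whether to stop.
\end{enumerate}
\end{minipage}}
\medskip

A run that stops at step~4 \emph{generates} the snapshot made of its output
followed by blank slices.

\begin{lemma}[Generation]\label{lem:gen}
Algorithm~1 generates exactly the snapshots that have a witness. It can be run
in working space polynomial in the size of $\prot$.
\end{lemma}

\begin{proof}
Suppose that $\sigma$ has a witness $w$, chosen as in Lemma~\ref{lem:prune}.
The word $w[0]$ consists of the letters of base $0$. The word $w[k+1]$ arises
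from $w[k]$ by erasing the letters whose span ends at $k$ and inserting those
of base $k+1$. So the algorithm can have $u=w[k]$ and $s=\sigma_k$ at step~2 of
every iteration $k$, and by~\eqref{eq:local} it never rejects. It can stop once
$k$ is beyond all spans and all non-blank slices.

Conversely, take a run that stops in iteration $n$ and generates $\sigma$.
Replay it, crossing letters out instead of erasing them; a new letter may go
anywhere among the crossed-out letters in its gap. Let $w$ be the final word,
crossed-out letters included. Insertions do not change the order of the letters
already present, and a letter belongs to $u$ at step~2 of iteration $k$ exactly
when its span contains $k$. So the word tested there is $w[k]$, which therefore
agrees with $\sigma_k$ at round $k$, for all $k\le n$. Since $u$ is empty at
the end, $w[k]$ is empty for $k>n$, and so agrees with the blank slice.
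By~\eqref{eq:local}, $w$ is a witness for~$\sigma$.

In iteration $k$, each letter $(\delta,b)$ of $u$ satisfies
$0\le k-b\le\vr+1$, so $u$ has at most $4|\Delta|(\vr+2)$ letters. Store each
as $(\delta,k-b)$, and increase these offsets between iterations. All four
steps can be carried out from this data and one bit telling whether $k=0$,
which identifies the initial locations. The number $k$ itself is never stored.
\end{proof}

\subsection{Evaluating the Constraint}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Hardness is Proposition~\ref{prop:hard}. For the upper bound, add to $\psi$ the
conjunct ``$\exists k\,\bigvee_{q\in Q}(q,k)$ populated''. By
Lemmas~\ref{lem:char} and~\ref{lem:gen}, the instance is positive if and only
if Algorithm~1 can generate a snapshot $\sigma$ that satisfies $\psi$.

Replace each $\forall k\,\phi$ by $\neg\exists k\,\neg\phi$, and put a vacuous
$\exists k$ in front of each unquantified proposition. Now $\psi$ is a Boolean
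combination of formulas $\exists k\,\phi_1,\dots,\exists k\,\phi_h$. Let $M$ be
the largest constant in its terms; by the unary encoding, $M\le|\psi|$. The
truth of $\phi_j$ at $k$ depends only on $\sigma_0,\dots,\sigma_M$ and
$\sigma_k,\dots,\sigma_{k+M}$.

Run Algorithm~1 and, if it stops after producing $\sigma_0,\dots,\sigma_n$,
append $M+1$ blank slices. Of this stream, store only the first $M+1$ slices
and the latest $M+1$ slices. Keep also $h$ bits, initially false. When
$\sigma_{k+M}$ arrives, set bit $j$ to true if $\phi_j$ holds at $k$. This
covers $k=0,\dots,n+1$. Every larger $k$ gives the same truth values as
$k=n+1$, since $\sigma_k,\dots,\sigma_{k+M}$ are blank in both cases. So bit
$j$ ends up as the truth value of $\exists k\,\phi_j$, and we accept if these
values make $\psi$ true.

This non-deterministic procedure uses polynomial space, and it has an accepting
run exactly on the positive instances. By Savitch's theorem,
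$\textsf{NPSPACE}=\PSPACE$~\cite{Savitch}, the problem is in \PSPACE.
\end{proof}

\appendix
\bigskip
\noindent{\Large\bfseries Technical appendix}

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

Fix a language in \PSPACE{} and a deterministic one-tape Turing machine that
decides it in polynomial space. On a given input the machine stays within
$n\ge3$ cells, where $n$ is polynomial in the input length. We index the cells
modulo $n$. Let $x_k(i)$ be the content of cell $i$ after $k$ steps, together
with the control state if the head is there; a halting configuration repeats
forever. These values lie in a fixed finite set $\Gamma$, and there is a fixed
function $f\colon\Gamma^3\to\Gamma$ with
\[
x_{k+1}(i)=f\bigl(x_k(i-1),\,x_k(i),\,x_k(i+1)\bigr).
\]
The input is accepted if and only if some $x_k(i)$ contains the accepting
state.

We build, in polynomial time, a protocol with $\vr=0$ and $\rdim=1$, and omit
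the indices on its actions. Its symbols are $d_0$ and the pairs $(i,a)$, where
$i$ is a cell and $a\in\Gamma$. For every cell $i$ and all $a,b,c\in\Gamma$, it
has the states and transitions
\[
\langle i,a\rangle
\xrightarrow{\Read(i-1,\,b)}\langle i,a,b\rangle
\xrightarrow{\Read(i+1,\,c)}\langle i,a,b,c\rangle
\xrightarrow{\Inc}\langle i,f(b,a,c)\rangle ,
\]
and each of the first three states has a loop labeled $\Write(i,a)$. There is
one more state $q_f$, with a transition $(\langle i,a\rangle,\Inc,q_f)$
whenever $a$ contains the accepting state. The initial states are the
$\langle i,x_0(i)\rangle$. No transition reads $d_0$.

The following invariant holds initially and is preserved by every move. If a
process at round $k$ is in state $\langle i,a\rangle$, $\langle i,a,b\rangle$
or $\langle i,a,b,c\rangle$, then $a=x_k(i)$ and, when they are present,
$b=x_k(i-1)$ and $c=x_k(i+1)$. If the register of round $k$ holds $(i,a)$, then
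$a=x_k(i)$. Hence $q_f$ can be covered only if the machine accepts.

Conversely, start with one process per cell, and suppose that each process $i$
has reached the location $(\langle i,x_k(i)\rangle,k)$. For each $i$ in turn,
let process $i-1$ write, process $i$ read, process $i+1$ write, and process $i$
read again. Then let all processes increment. Each process $i$ is now at
$(\langle i,x_{k+1}(i)\rangle,k+1)$. By induction, all these locations can be
reached, so $q_f$ can be covered if the machine accepts. \qed

\end{document}
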